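# Depth selects a new kernel regularity at criticality

Claude

*Autonomous unpublished manuscript*

**Abstract.** At the bias-free critical point, the neural tangent kernel (NTK) of an infinitely wide network becomes proportional to the output correlation as the depth grows. Yet if the $m$-th derivative of the activation jumps, the two kernels have different regularity indices at every finite depth, $m-\frac12$ and $m+\frac12$. We determine the index of their common limit. For odd activations with a cubic term at the origin it is $m+\frac12$. If the activation is linear up to its first singularity and $m\ge2$, the kernels meet exactly halfway, at $m$. For a kink the index is anomalous: it equals $2/(3-s)$, where $s$ is the slope beyond the kink. Hard-tanh and the shifted ReLU give $2/3$, and every value in $(0,1)$ occurs. We obtain the scaling function, the exact eigenvalue asymptotics, the limiting Sobolev space, and a relation between the index and the decay of the end-to-end Jacobian.

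## 1. Research overview

**Context.** Two kernels describe a wide network. The output correlation gives the law of the network at initialization, and the NTK [3] gives its evolution under gradient descent. Their regularity at coinciding inputs decides how rough a random network is and how quickly it learns high frequencies.

*Focus on infinite depth –* For most initializations, these kernels degenerate with depth [4]. Combette, Pustelnik and Venaille [1] study the exceptional point $(\sigma_w,\sigma_b)=(1,0)$ for activations $\phi(x)=x-Ax^3/6+\cdots$ with $A>0$. There the variance decays like $1/\ell$ [2]. They show that the correlation has a non-trivial limit $\rho_\infty$, that the mean squared Jacobian decays like $1/L$, and that the NTK converges to $\rho_\infty/A$.

*Focus on regularity –* At finite depth, the two kernels need not generate the same function space. Bietti and Bach [5] identified these spaces for ReLU. Holzmüller and Schölpple [6] treated activations whose $m$-th derivative jumps at the origin, with $m\geq1$. Up to parity effects, the spaces on the sphere $S^d$ are Sobolev spaces of order $\frac d2+m+\frac12$ for the correlation and $\frac d2+m-\frac12$ for the NTK, whatever the depth. Similarly, Di Lillo et al. [7] divide activations into a regular class and a fractal class, and membership does not depend on the depth.

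*Focus on linear zones –* Activations that are exactly linear near the origin, such as hard-tanh, are a standard route to dynamical isometry [8, 9]. Those analyses, like the comparison of smooth and kinked activations in [10], use a positive fixed-point variance.

These results leave a question. **When two kernels of different regularity merge at infinite depth, what is the regularity of the limit?**

**Contribution.** We answer this in the sequential limit, where the width diverges before the depth. The index $h$ below corresponds to the Sobolev order $\frac d2+h$.

| Activation | NTK, finite depth | Correlation, finite depth | Common limit |
|---|---|---|---|
| Odd, with cubic term | $m-\frac12$ | $m+\frac12$ | $m+\frac12$ |
| Linear zone, $m\ge2$ | $m-\frac12$ | $m+\frac12$ | $m$ |
| Linear zone, kink to slope $s$ | $\frac12$ | $\frac32$ | $\dfrac{2}{3-s}$ |

The depth independence found in [5–7] therefore fails at infinite depth. In particular, a hard-tanh network, which is mean-square differentiable at every finite depth, converges to a field whose increments scale like those of fractional Brownian motion with Hurst exponent $2/3$.

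The mechanism is that a linear zone slows the decay of the variance to $1/(2\log\ell)$. The network then acts only through rare exceedances of the edge of the zone. For two nearby inputs, these follow the Gaussian extreme-value scaling discovered by Hüsler and Reiss [11], with depth in the role of sample size.

**Outline.**

- Section 2 gives the hypotheses and definitions.
- Section 3 treats finite depth and the cubic class.
- Section 4 extends the correlation–NTK relation to linear zones.
- Section 5 finds the regularity of the limit and contains the main results.
- Section 6 deduces the NTK eigenvalues, and Section 7 discusses the results.

All proofs are in the appendices.

## 2. Background and preliminaries

### 2.1 Architecture and activation function

**Architecture.** We consider the bias-free network $\mathbf z_1=\mathbf W_1\mathbf x/\sqrt{n_{\rm in}}$, $\mathbf z_{\ell+1}=\mathbf W_{\ell+1}\phi(\mathbf z_\ell)/\sqrt N$, with standard Gaussian weights and $N\to\infty$.

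**Activation function.** Fix an integer $m\ge1$ and write $\psi(x)=x-\phi(x)$. We always assume:

- **A1.** $\phi$ is Lipschitz, $\phi'(0)=1$, and $|\phi(x)|\le|x|$.
- **A2.** $\phi\in C^{m-1}(\mathbb R)$. Outside a uniformly separated set of breakpoints, $\phi$ is $C^{m+1}$ and its derivatives of orders $1,\dots,m+1$ are bounded. The derivative $\phi^{(m)}$ has at least one jump.

We distinguish two classes.

- **Cubic class.** $\phi$ is odd and smooth near $0$, with $\phi(x)=x-Ax^3/6+O(x^5)$ and $A>0$.
- **Linear-zone class.** $\phi(x)=x$ on $[-1,1]$, and $\phi^{(m)}$ jumps at one or both of $\pm1$. The half-width $1$ is only a choice of units.

In the second class, A1 and A2 give numbers $b_\pm\ge0$, not both zero, such that
$$\psi(\pm(1+t))=\pm b_\pm\frac{t^m}{m!}+O(t^{m+1}),\qquad t>0.$$
We set
$$B=b_++b_-,\qquad \theta=\frac{b_+^2+b_-^2}{2B},\qquad H=\frac1{1+\theta}.\tag{1}$$

For $m=1$, if the slope drops from $1$ to $s$ at one or both edges, then $\theta=(1-s)/2$ and $H=2/(3-s)$. Hard-tanh and the shifted ReLU $\max(x,-1)$ have $s=0$. The triangle wave $\frac2\pi\arcsin\sin\frac{\pi x}2$ has $s=-1$. Any $s<1$ is possible, since a descending piece can be stopped when it reaches zero.

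### 2.2 Covariance, Jacobian and NTK: definitions

For nonzero inputs, let $\Theta_1^{\alpha\beta}=K_1^{\alpha\beta}=\mathbf x^\alpha\!\cdot\mathbf x^\beta/n_{\rm in}$. Let $(z^\alpha,z^\beta)$ be centred Gaussian with the covariance of layer $\ell$. We take the standard infinite-width recursions [2, 3] as definitions:
$$K_{\ell+1}^{\alpha\beta}=\mathbb E[\phi(z^\alpha)\phi(z^\beta)],\quad \chi_\ell^{\alpha\beta}=\mathbb E[\phi'(z^\alpha)\phi'(z^\beta)],\quad \Theta_{\ell+1}^{\alpha\beta}=K_{\ell+1}^{\alpha\beta}+\chi_\ell^{\alpha\beta}\Theta_\ell^{\alpha\beta}.\tag{2}$$
The correlation is $\rho_\ell^{\alpha\beta}=K_\ell^{\alpha\beta}/(K_\ell^{\alpha\alpha}K_\ell^{\beta\beta})^{1/2}$. The mean squared singular value of the end-to-end Jacobian is $\Xi_L=\prod_{\ell<L}\chi_\ell^{\alpha\alpha}$.

For inputs on a sphere, write $K_\ell$ for the common variance and $\delta_\ell=\log(K_\ell/K_{\ell+1})$. The correlation is a function $\kappa_\ell(t)$ of the input cosine $t$, and so is the normalized NTK $\bar\Theta_\ell(t)=\Theta_\ell(t)/\Theta_\ell(1)$. If $z,z'$ have variance $K_\ell$ and correlation $\rho$, put $f_\ell(\rho)=\mathbb E[\phi(z)\phi(z')]/K_{\ell+1}$. Then
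$$\kappa_{\ell+1}=f_\ell\circ\kappa_\ell,\qquad \chi_\ell(t)=e^{-\delta_\ell}f_\ell'(\kappa_\ell(t)),\qquad \kappa_L'(1)=K_1\Xi_L/K_L.\tag{3}$$
By Hermite expansion [12], $f_\ell$, $\kappa_\ell$ and $\bar\Theta_\ell$ are power series with nonnegative coefficients summing to $1$.

Constants may depend on $\phi$, the input norms and the dimension $d$. They never depend on the depth or the angle.

### 2.3 Aim of this work

A series $G(t)=\sum a_nt^n$ with $a_n\ge0$ has **index** $h>0$ and **amplitude** $\tau>0$ if
$$\sum_{n>x}a_n\sim\tau x^{-h}\qquad(x\to\infty).$$
The index is the exponent of the leading singularity at $t=1$. Precisely, for an integer $j>h$ (Appendix A),
$$G^{(j)}(1-w)\sim c\,w^{h-j}\ \text{ as }w\downarrow0\quad\Longrightarrow\quad \text{index }h,\ \ \tau=\frac{c}{h\,\Gamma(j-h)}.\tag{4}$$
Our aim is to compute the index of $\kappa_\infty=\lim\kappa_L=\lim\bar\Theta_L$.

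## 3. Finite depth and the cubic class

**Proposition 1.**

(a) *In both classes, for every finite $L\ge2$, the kernel $\kappa_L$ has index $m+\frac12$ and $\bar\Theta_L$ has index $m-\frac12$.*

(b) *In the cubic class, both converge uniformly to a kernel $\kappa_\infty$ of index $m+\frac12$.*

Part (a) is the analogue of [5, 6] for breakpoints away from the origin, and the convergence in (b) is the relation found in [1]. In the cubic class, the pre-activations reach a breakpoint with probability exponentially small in $\ell$. Deep layers therefore add almost nothing to the singularity. With a linear zone this changes, because the edge itself causes the decay of the variance.

## 4. Logarithmic flow of correlation with a linear zone

From now on, $\phi$ is in the linear-zone class. Here $A=0$, so the formula of [1] does not apply. The proportionality survives with a different normalization.

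**Theorem 2.** *For all nonzero inputs, $K_L^{\alpha\alpha}\sim1/(2\log L)$, the correlation has a limit with $\rho_L^{\alpha\beta}=\rho_\infty^{\alpha\beta}+O((\log L)^{-m})$, and*
$$\frac{2\log L}{L}\,\Theta_L^{\alpha\beta}\longrightarrow\rho_\infty^{\alpha\beta}.$$
*On a sphere, $\bar\Theta_L=\kappa_\infty+O(1/\log L)$ uniformly on $[-1,1]$. There is also $M\in(0,\infty)$ such that*
$$\Xi_L\sim\frac{M}{K_1}K_L^{\gamma},\qquad \gamma=\begin{cases}1-\theta,&m=1,\\ 1,&m\ge2.\end{cases}\tag{5}$$

## 5. Regularity of the limiting kernel

### 5.1 Kinks: an anomalous exponent

Let $m=1$. The natural variable is $y=(1-\rho)/K$. Given that one pre-activation exceeds the edge, the other does so with probability close to $q(y)=\operatorname{erfc}(\sqrt y/2)$, the Hüsler–Reiss coefficient. Define
$$\bar q(y)=\frac1y\int_0^yq,\qquad U(y)=y\,\exp\int_y^\infty\frac{\theta\bar q(u)}{1+\theta\bar q(u)}\,\frac{du}u.\tag{6}$$
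Since $\bar q(y)=O(1/y)$ at infinity, the integral converges and $U(y)\sim y$ there. Moreover, $yU'/U=1/(1+\theta\bar q)$, and $\bar q(y)=1-O(\sqrt y)$ at zero. Hence $U$ is an increasing bijection of $(0,\infty)$, and
$$u_\theta=\lim_{y\to0}y^{-H}U(y)$$
exists in $(0,\infty)$.

**Theorem 3.** *Let $m=1$.*

(a) *As $\ell\to\infty$, uniformly in $t\in[0,1)$,*
$$1-\kappa_\infty(t)=K_\ell\;U\!\left(\frac{1-\kappa_\ell(t)}{K_\ell}\right)\big(1+O(K_\ell)\big).\tag{7}$$

(b) *As $t\uparrow1$,*
$$\boxed{\,1-\kappa_\infty(t)\sim u_\theta\,\big(M(1-t)\big)^{H}.\,}\tag{8}$$

(c) *If $t_L\in[0,1)$ and $(1-\kappa_\infty(t_L))/K_L\to U(y)$ for some $y>0$, then*
$$\frac{1-\kappa_L(t_L)}{K_L}\to y,\qquad \frac{1-\bar\Theta_L(t_L)}{K_L}\to y+2\theta\operatorname{erf}(\sqrt y/2).\tag{9}$$

The exponent depends only on the slopes just outside the linear zone. The input norm and the rest of the activation enter (8) only through the Jacobian constant $M$.

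Part (c) shows how three regularities coexist at the scale $1-t\asymp(\log L)^{-1/H}$. For small $y$, the correlation, the NTK and their limit behave like $y$, $y^{1/2}$ and $y^H$. For large $y$ they are asymptotically equal.

### 5.2 Smoother edges: the kernels meet halfway

**Theorem 4.** *Let $m\ge2$. Then $\kappa_\infty'(1)=M$, and as $t\uparrow1$,*
$$\boxed{\,\kappa_\infty^{(m+1)}(t)\sim\frac{\theta M^m}{1-t}.\,}\tag{10}$$

By (4), the index is $m$. Each layer contributes only a singularity $(1-t)^{-1/2}$ to this derivative. The stronger singularity (10) is built by the many layers with $K_\ell\asymp1-t$.

### 5.3 Relation with the end-to-end Jacobian

For kinks, (5) and (8) give
$$\Xi_L\asymp(\log L)^{-\gamma},\qquad H=\frac1{2-\gamma}.$$
Throughout the linear-zone class, there are thus three cases:

- If $\Xi_L\to0$, the limit is smoother than the finite-depth NTK.
- If $\Xi_L$ has a finite positive limit, the two have the same index.
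- If $\Xi_L\to\infty$, the limit is rougher than both finite-depth kernels.

The triangle wave is in the middle case. Since $|\phi'|=1$, orthogonal weights make its Jacobian exactly orthogonal, and they lead to the same mean-field covariance recursion [1]. The absolute value shares this isometry, but its correlations collapse [9]. For the triangle wave, $\kappa_\infty$ is an odd series with nonnegative coefficients, hence an increasing bijection of $[-1,1]$. So the incompatibility between dynamical isometry and correlation propagation found in [1] does not extend to linear zones.

## 6. NTK eigenvalues and the limiting function space

Let the inputs range over a $d$-dimensional sphere, $d\ge1$, with its uniform probability measure. A kernel $G(t)$ acts on spherical harmonics of degree $k$ by an eigenvalue $\mu_k(G)$. For the NTK, this is the rate at which those harmonics are learned. Put
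$$(h,\tau)=\Big(H,\ \frac{u_\theta M^H}{\Gamma(1-H)}\Big)\ \text{ if }m=1,\qquad (h,\tau)=\Big(m,\ \frac{\theta M^m}{m}\Big)\ \text{ if }m\ge2.$$
If $\phi$ is odd, all even eigenvalues vanish. In that case we restrict to odd $k$ and set $\tau_*=\tau$. Otherwise we allow all $k$ and set $\tau_*=\tau/2$.

**Theorem 5.** *The kernel $\kappa_\infty$ has index $h$ and amplitude $\tau$, and*
$$\mu_k(\kappa_\infty)\sim\frac{2^{d+h}}{\sqrt\pi}\,\Gamma\!\Big(\frac{d+1}2\Big)\Gamma\!\Big(\frac d2+h\Big)\,h\,\tau_*\;k^{-d-2h}.\tag{11}$$
*Its reproducing kernel Hilbert space is, with an equivalent norm, the Sobolev space of order $\frac d2+h$, or the odd part of that space if $\phi$ is odd.*

*If $m=1$, then (11) also holds for $\mu_k(\kappa_L)$ and $\mu_k(\bar\Theta_L)$ whenever $k\to\infty$ with $k=o\big((\log L)^{1/(2H)}\big)$.*

For hard-tanh, both finite-depth spectra therefore follow $k^{-d-4/3}$ throughout the range $1\ll k\ll(\log L)^{3/4}$. At fixed depth their eventual tails are $k^{-d-3}$ and $k^{-d-1}$.

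## 7. Discussion

**Summary.** The correlation–NTK relation of [1] forces two kernels of different regularity to share a limit. With a cubic term, the limit keeps the regularity of the correlation. With a linear zone it has index $m$, except for kinks, where the index varies continuously with the slope.

**Implications for learning.** For continuous activations, the fixed-depth classification [6] yields only half-integer finite indices, and the size of a jump does not affect them. At infinite depth the size of a kink selects the function space. Every Sobolev order strictly between $d/2$ and $d/2+1$ comes from a piecewise linear activation.

**Limitations and perspectives.** The convergence is logarithmic, so the anomalous range of frequencies is narrow at practical depths. The theorems concern the recursions (2), and we have not treated finite width or run numerical experiments. Regularity is determined only for inputs of equal norm. Edges of non-integer order are a natural next case.

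## Appendix A. General tools and proof of Proposition 1

When a single layer is considered, we drop its index. We write $w=1-t$ and $w_\ell=1-\kappa_\ell(t)$.

**Tauberian step.** Karamata's theorem [14, XIII.5] says that if $u_n\ge0$ and $\sum u_nt^n\sim c(1-t)^{-a}$ with $a>0$, then $\sum_{n\le x}u_n\sim cx^a/\Gamma(a+1)$. Applied to $G^{(j)}$, it gives $\sum_{n\le x}n^ja_n\sim cx^{j-h}/\Gamma(j-h+1)$. Partial summation yields (4).

**Gaussian identities.** Let $g_K$ be the density of $z$ and $g_{K,\rho}$ that of $(z,z')$. Let $\nu$ be the distributional derivative of $\psi^{(m)}$. By A2, it is a bounded density plus bounded, uniformly separated atoms. The Plackett–Price identity $\partial_\rho g_{K,\rho}=K\partial_x\partial_{x'}g_{K,\rho}$ [13] gives
$$f^{(i)}(\rho)=e^\delta K^{i-1}\mathbb E[\phi^{(i)}(z)\phi^{(i)}(z')]\ \ (1\le i\le m),\qquad f^{(m+1)}(\rho)=e^\delta K^m\!\iint g_{K,\rho}\,d\nu\,d\nu.\tag{12}$$
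In particular, $f\in C^m[-1,1]$ and $f'(1)>0$. Using $\mathbb E[z\psi(z)]=K\mathbb E\psi'$, we also have
$$e^{-\delta}=1-2\mathbb E\psi'+\mathbb E\psi^2/K,\qquad e^{-\delta}f'(\rho)=1-2\mathbb E\psi'+\mathbb E[\psi'(z)\psi'(z')].\tag{13}$$
In both classes $0<\mathbb E\phi^2<K$ for every $K>0$. By continuity, $K_\ell\downarrow0$.

For $\rho=1-v$ with $0<v\le1$, the conditional variance of $z'$ given $z$ is at least $Kv$. The measure $|\nu|$ gives bounded mass to unit intervals. So the conditional density satisfies
$$\int g_{K,1-v}(x'\mid x)\,d|\nu|(x')\le C(Kv)^{-1/2}\quad\text{for all }x.\tag{14}$$

**Composition.** Put $\Pi_{\ell,L}=\prod_{\ell<k<L}f_k'(\kappa_k)$. Iterating Faà di Bruno's formula gives, for $j\ge2$,
$$\kappa_L^{(j)}=\sum_{\ell<L}\Pi_{\ell,L}\sum_{i=2}^jf_\ell^{(i)}(\kappa_\ell)\,P_{j,i}\big(\kappa_\ell',\dots,\kappa_\ell^{(j-i+1)}\big).\tag{15}$$
Here the $P_{j,i}$ are the Bell polynomials, and $P_{j,j}=(\kappa_\ell')^j$. Every term is nonnegative on $[0,1)$.

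The $\kappa_L$ are bounded by $1$ on the unit disc. If they converge uniformly on $[-1,1]$, Vitali's theorem gives convergence of all derivatives inside the disc. The limit then has nonnegative coefficients summing to $1$.

**Proof of Proposition 1(a).** Fix $K$. The quantity $\sqrt v\int g_{K,1-v}(x'\mid x)\,d\nu(x')$ is bounded by (14), and tends to $\nu(\{x\})/\sqrt{4\pi K}$ as $v\to0$. By dominated convergence,
$$\sqrt v\,f^{(m+1)}(1-v)\longrightarrow\frac{e^\delta K^m}{\sqrt{4\pi K}}\sum_xg_K(x)\,\nu(\{x\})^2>0.\tag{16}$$
Lower derivatives are bounded, so (15) gives $\kappa_L^{(m+1)}(1-w)\sim c_Lw^{-1/2}$ with $c_L>0$. By (3), each $\chi_\ell^{(m)}(1-w)$ is also asymptotic to a positive multiple of $w^{-1/2}$. By (2), the same holds for $\Theta_L^{(m)}(1-w)$. Now apply (4).

**Proof of Proposition 1(b).** Here $|\psi'(x)|\le Cx^2$ and $\mathbb E\psi'=AK/2+O(K^2)$. So (13) gives $K_\ell\sim1/(A\ell)$ and $f_\ell'=1+O(K_\ell^2)$ on $[-1,1]$. Since $\sum K_\ell^2<\infty$, the functions $\kappa_L$, $\kappa_L'$ and $\Pi_{\ell,L}$ converge uniformly as $L\to\infty$. By (2) and (3),
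$$\Theta_L/K_L=\sum_{\ell\le L}\kappa_\ell\,\Pi_{\ell-1,L}.$$
As in [1], Cesàro's theorem gives $\bar\Theta_L\to\kappa_\infty$ uniformly.

We have $|\phi''(x)|\le C|x|$ almost everywhere, so (12) gives $f^{(i)}(1)=O(K^2)$ for $2\le i\le m$. The same bound holds for the part of $f^{(m+1)}$ that involves no atom. The atoms are away from $0$ and have exponentially small Gaussian weight. Thus (14) gives $\sqrt v f_\ell^{(m+1)}(1-v)\le CK_\ell^2$.

By induction in (15), $\kappa_L^{(j)}$ is uniformly bounded for $j\le m$. For $j=m+1$, the terms with $i\le m$ therefore have a bounded sum. Oddness gives $w_\ell\ge w$. Dominated convergence and (16) now show that $\sqrt w\,\kappa_\infty^{(m+1)}(1-w)$ has a finite positive limit. Apply (4). ∎

## Appendix B. Proof of Theorem 2

**One input at the edge.** Let $p=\mathbb P(z>1)$. Substituting $z=1+Ku$ gives
$$p=\sqrt{K/2\pi}\;e^{-1/(2K)}(1+O(K)),\qquad \mathbb E[(z-1)^j;\,z>1]=j!\,pK^j(1+O(K)).$$
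By A2, the expansion of $\psi$ at $\pm1$ can be differentiated $m$ times. The remainder bounds hold for almost all $t>0$, because the derivatives are bounded. Hence
$$\mathbb E\psi'=BpK^{m-1}(1+O(K)),\qquad \mathbb E(\psi^{(i)})^2\le CpK^{2(m-i)}\quad(0\le i\le m).$$
Also $\mathbb E|\psi'|\le CpK^{m-1}$, and for $m=1$ we have $\mathbb E\psi'^2=(b_+^2+b_-^2)p(1+O(K))$. By (13),
$$\delta=2BpK^{m-1}(1+O(K)),\qquad 2\mathbb E\psi'=\delta(1+O(K)),\qquad K^{i-1}\mathbb E(\psi^{(i)})^2\le C\delta K^{m-i}.\tag{17}$$
In particular $\delta=O(K)$. Since $\delta_\ell$ is bounded, telescoping gives, for $a>0$,
$$\sum_{k\ge\ell}\delta_kK_k^a\le C_aK_\ell^a,\qquad \sum_{k\le\ell}\delta_kK_k^{-a}\le C_aK_\ell^{-a}.\tag{18}$$

**Variance.** Let $V(K)=\sqrt{2\pi}\,K^{3/2-m}e^{1/(2K)}$. Then $V\sim K^{2-m}/p$ and $V'\sim-V/(2K^2)$. The step $K_\ell-K_{\ell+1}\sim2BpK_\ell^m$ is $o(K_\ell^2)$, so the mean value theorem gives $V(K_{\ell+1})-V(K_\ell)\to B$. Hence $V(K_\ell)\sim B\ell$, and
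$$K_\ell\sim\frac1{2\log\ell},\qquad \delta_\ell\sim\frac{2K_\ell}{\ell}.\tag{19}$$

**Correlation.** Expand $\phi(\sqrt{K_\ell}\,\cdot)/\sqrt{K_{\ell+1}}$ in orthonormal Hermite polynomials, with coefficients $c_n$. Then $\sum c_n^2=1$, and $c_1>0$ for large $\ell$. The squared distance to the span of the first Hermite polynomial satisfies
$$\epsilon_\ell:=1-c_1^2\le\mathbb E\psi^2/K_{\ell+1}\le C\delta_\ell K_\ell^m.\tag{20}$$
For two inputs, $\rho_{\ell+1}=\sum_nc_n^\alpha c_n^\beta\rho_\ell^n$. For large $\ell$, Cauchy–Schwarz gives
$$|\rho_{\ell+1}-\rho_\ell|\le1-c_1^\alpha c_1^\beta+\sqrt{\epsilon_\ell^\alpha\epsilon_\ell^\beta}\le2(\epsilon_\ell^\alpha+\epsilon_\ell^\beta).$$
By (18) and (19), $\rho_L$ converges at the stated rate.

**NTK.** Since $\psi'$ is bounded, for $\ell\ge2$,
$$|\chi_\ell^{\alpha\beta}-1|\le C\big(\mathbb E|\psi'(z^\alpha)|+\mathbb E|\psi'(z^\beta)|\big)\le\frac C{\ell\log\ell}.$$
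Thus $\prod_{k=\ell}^{L-1}|\chi_k^{\alpha\beta}|\le C(\log L/\log(\ell+1))^C$. Unrolling (2) gives $|\Theta_L^{\alpha\beta}|\le CL/\log L$. Inserting this bound back into (2),
$$\Theta_{\ell+1}^{\alpha\beta}-\Theta_\ell^{\alpha\beta}=\rho_\infty^{\alpha\beta}\big(K_{\ell+1}^{\alpha\alpha}K_{\ell+1}^{\beta\beta}\big)^{1/2}+O\big((\log\ell)^{-2}\big).$$
The square roots sum to $(1+o(1))L/(2\log L)$, and the errors sum to $O(L/\log^2L)$. This proves both NTK statements. It also gives $\Theta_L(1)\sim LK_L$.

**Jacobian.** We have $\mathbb E\psi'^2=\theta\delta(1+O(K))$ if $m=1$, and $\mathbb E\psi'^2=O(\delta K)$ if $m\ge2$. So $\log\chi_\ell(1)=-\gamma\delta_\ell+O(\delta_\ell K_\ell)$. The errors are summable by (18), which proves (5). ∎

## Appendix C. Proof of Theorem 3

**Two inputs at the edge.** Let $r(y)=-q'(y)=e^{-y/4}/(2\sqrt{\pi y})$, a probability density on $(0,\infty)$. For $v=Ky\in(0,1]$,
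$$g_{K,1-v}(1,1)=\frac{e^{-1/(2K)}}{2\pi K^{3/2}\sqrt{y(2-v)}}\exp\Big(-\frac y4-\frac{Ky^2}{4(2-v)}\Big).$$
Using $|e^{-a}-1|\le a$ for $a\geq0$, we get, uniformly in $0<y\le1/K$,
$$K^2g_{K,1-Ky}(1,1)=p\,r(y)\big[1+O\big(K(1+y^2)\big)\big].\tag{21}$$

The Plackett–Price identity gives $\partial_\rho\mathbb P(z>1,z'>1)=Kg_{K,\rho}(1,1)$. Integrating (21) from $\rho=1$,
$$\mathbb P(z>1,z'>1)=p\,[q(y)+O(K)].$$
The same identity shows that $\mathbb P(z>1,z'<-1)$ decreases with $\rho$, so it is at most $p^2$ for $\rho\ge0$.

For $m=1$, we have $\psi'(z)=b_+\mathbf 1_{z>1}+b_-\mathbf 1_{z<-1}+O((|z|-1)_+)$. Therefore $\mathbb E[\psi'(z)\psi'(z')]=\theta\delta\,[q(y)+O(K)]$. By (13) and (17), uniformly in $0\le y\le1/K$,
$$f'(1-Ky)=1+\theta\delta\,q(y)+O(\delta K).\tag{22}$$

**(a) An almost conserved quantity.** For $t\in[0,1)$, every $w_\ell$ lies in $(0,1]$. Put $y_\ell=w_\ell/K_\ell$. Since $w_{\ell+1}=\int_0^{w_\ell}f_\ell'(1-v)\,dv$, equation (22) gives, for large $\ell$,
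$$\log y_{\ell+1}-\log y_\ell=\delta_\ell\,[1+\theta\bar q(y_\ell)+O(K_\ell)].\tag{23}$$
Let $\Lambda(x)=\log U(e^x)$, so that $\Lambda'(x)=1/(1+\theta\bar q(e^x))$. Its second derivative is bounded, because $y\bar q'=q-\bar q$. Taylor's formula and (23) give
$$\Lambda(\log y_{\ell+1})-\Lambda(\log y_\ell)=\delta_\ell+O(\delta_\ell K_\ell).$$
Equivalently,
$$\log\frac{K_{\ell+1}U(y_{\ell+1})}{K_\ell U(y_\ell)}=O(\delta_\ell K_\ell).\tag{24}$$
Since $\sum\delta_\ell=\infty$, equation (23) forces $y_\ell\to\infty$. Hence $K_\ell U(y_\ell)=w_\ell\,U(y_\ell)/y_\ell\to w_\infty$. Summing (24) from $\ell$ to infinity with (18) proves (7).

**(b) The power law.** Fix a large $\ell$ and let $w\to0$. Then $y_\ell\sim\kappa_\ell'(1)w/K_\ell$. By (7), the lower and upper limits of $w_\infty/w^H$ are both
$$u_\theta K_\ell\big(\kappa_\ell'(1)/K_\ell\big)^H(1+O(K_\ell))=u_\theta\big(K_\ell^\theta\,\kappa_\ell'(1)\big)^H(1+O(K_\ell)).$$
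By (3) and (5), $K_\ell^\theta\kappa_\ell'(1)\to M$. Letting $\ell\to\infty$ proves (8).

**(c) The crossover.** The limit $y_L\to y$ follows from (7). Put $\ell_*=\lceil L/\log^3L\rceil$. By (19), $K_{\ell_*}/K_L\to1$, so $\sum_{\ell_*\le\ell<L}\delta_\ell\to0$. Uniformly over $\ell_*\le\ell\le L$, we therefore have $K_\ell\sim K_L$ and, by (23), $y_\ell\to y$. All products of consecutive $\chi_\ell(t_L)$ in this range tend to $1$.

The difference $E_\ell=\Theta_\ell(1)-\Theta_\ell(t_L)$ satisfies
$$E_{\ell+1}=\chi_\ell(t_L)E_\ell+K_{\ell+1}^2y_{\ell+1}+\big(\chi_\ell(1)-\chi_\ell(t_L)\big)\Theta_\ell(1).$$
By (22) and $\delta_\ell\Theta_\ell(1)\sim2K_\ell^2$, the last two terms add up to $K_L^2[\,y+2\theta(1-q(y))+o(1)]$, uniformly in the range. Also $|E_{\ell_*}|\le C\ell_*=o(LK_L^2)$. Thus
$$E_L\sim LK_L^2\,[\,y+2\theta(1-q(y))].$$
Dividing by $\Theta_L(1)\sim LK_L$ proves (9). ∎

## Appendix D. Proof of Theorem 4

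**First derivative.** For $m\ge2$, equations (13) and (17) give $f_\ell'=1+O(\delta_\ell K_\ell)$ uniformly. The products $\Pi_{\ell,L}$ are therefore bounded, and tend uniformly to $1$ as $\ell\to\infty$. Also $\kappa_\ell'\to\kappa_\infty'$ uniformly on $[0,1]$, with $\kappa_\infty'(1)=M$ by (3) and (5). Consequently,
$$\kappa_\ell'(1-w)\to M,\qquad w_\ell/w\to M\qquad\text{as }\ell\to\infty\text{ and }w\to0\text{ jointly}.\tag{25}$$
Convexity gives $w_\ell/w\ge1-\kappa_\ell(0)$. This bound is positive for each $\ell$ and has a positive limit, since $\kappa_\infty$ is not constant. Hence $cw\le w_\ell\le Cw$ for all $\ell$ and all $w\in(0,1]$.

**Intermediate derivatives.** Since $\binom ni v^i(1-v)^{n-i}\le1$, equation (20) gives, for $2\le i\le m+1$ and $0<v\le1$,
$$f^{(i)}(1-v)\le i!\,v^{-i}\epsilon\le C\delta K^mv^{-i}.\tag{26}$$
For $2\le i\le m$, equations (12) and (17) also give $f^{(i)}\le C\delta$. We use this bound when $K_\ell>w$ and (26) otherwise. With (18),
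$$\sum_\ell f_\ell^{(i)}(1-w_\ell)\le C\log(2/w),\qquad 2\le i\le m.$$
Induction in (15) yields $\sup_L\kappa_L^{(j)}(1-w)\le C\log^{j-1}(2/w)$ for $1\le j\le m$. Take $j=m+1$ in (15) and let $L\to\infty$, using (26) for domination:
$$\kappa_\infty^{(m+1)}(1-w)=\sum_\ell\Pi_{\ell,\infty}\,(\kappa_\ell')^{m+1}f_\ell^{(m+1)}(1-w_\ell)+O\big(\log^m(2/w)\big).\tag{27}$$

**Top derivative of one layer.** We claim that for all layers and all $0<v\le1$,
$$f^{(m+1)}(1-v)=\frac{\theta\delta}K\,r(v/K)+O(\delta v^{-1/2}).\tag{28}$$
In (12), split $\nu=\nu_0+\nu_1$, where $\nu_0$ consists of the atoms at $\pm1$. Their absolute masses are $b_\pm$.

- The two diagonal terms of $\nu_0\otimes\nu_0$ give $e^\delta K^m(b_+^2+b_-^2)g_{K,1-v}(1,1)$. By (17) and (21), this is the main term of (28), with error $O(\delta\,r(y)(1+y^2))=O(\delta v^{-1/2})$.
- The off-diagonal terms are $O(\delta v^{-1/2})$, because $g_{K,1-v}(1,-1)\le CK^{-1}v^{-1/2}e^{-1/K}$.
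- The measure $\nu_1$ vanishes on $[-1,1]$, has bounded density, and has its atoms at a positive distance from $[-1,1]$. So $\int g_K\,d|\nu_1|\le Cp$. By (14), the terms involving $\nu_1$ are $O(K^mp\,(Kv)^{-1/2})=O(\delta v^{-1/2})$.

**Sum over layers.** Fix $\eta\in(0,1)$ and multiply (27) by $w$.

By (26) and (18), the layers with $K_\ell\le\eta w$ contribute $O(\eta^m)$. For the other layers we use (28), whose errors contribute $O(\sqrt w\log(2/(\eta w)))\to0$.

Since $r(y)\le Cy^{-1/2}$, the main terms with $K_\ell\ge w/\eta$ contribute at most $C\sqrt w\sum\delta_\ell K_\ell^{-1/2}$. This is $O(\sqrt\eta)$ by (18).

In the remaining range $\eta w<K_\ell<w/\eta$, the layer index tends to infinity as $w\to0$, so (25) applies. The sum is then a Riemann sum in $\log(w/K_\ell)$ with mesh $\delta_\ell\to0$. It converges to
$$\theta M^{m+1}\int_\eta^{1/\eta}r(Mx)\,dx.$$
Letting $\eta\to0$ gives $\theta M^m$, which proves (10). ∎

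## Appendix E. Proof of Theorem 5

For a series $G=\sum a_nt^n$, let $T(x)$ be the sum of the $a_n$ with $n>x$ and $n\equiv k\pmod 2$.

**Lemma.** *Let $G$, possibly depending on $k$, have nonnegative coefficients of sum at most $1$. Suppose that $k^{2h}T(xk^2)\to\tau_*x^{-h}$ for every $x>0$, and that $T(x)\le Cx^{-h}$ for $1\le x\le k^2$. Then $\mu_k(G)$ satisfies (11).*

*Proof.* By the Funk–Hecke and Rodrigues formulas (see [15]), $\mu_k(G)=\sum_na_n\lambda_{n,k}$. Here $\lambda_{n,k}=0$ unless $n\ge k$ and $n\equiv k\pmod 2$, in which case
$$\lambda_{n,k}=\Gamma\!\Big(\frac{d+1}2\Big)\;2^{-n}\binom n{(n+k)/2}\;\frac{\Gamma(\frac{n+k}2+1)}{\Gamma(\frac{n+k+d+1}2)}.$$
Put $x=n/k^2$. By the de Moivre–Laplace theorem, locally uniformly in $x\in(0,\infty)$,
$$k^d\lambda_{n,k}\to\pi^{-1/2}\,\Gamma\!\Big(\frac{d+1}2\Big)(2/x)^{d/2}e^{-1/(2x)}.$$
The Gaussian upper bound for binomial probabilities gives $k^d\lambda_{n,k}\le Cx^{-d/2}e^{-c/x}$.

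The measures assigning mass $k^{2h}a_n$ to $n/k^2$, for $n\equiv k\pmod 2$, converge vaguely on $(0,\infty)$ to $h\tau_*x^{-h-1}dx$. The region $x>X$ contributes $O(X^{-d/2})$. The region near $0$ is uniformly negligible, by the bound on $T$ and a dyadic decomposition. Finally,
$$\int_0^\infty x^{-d/2-h-1}e^{-1/(2x)}dx=2^{d/2+h}\,\Gamma\!\Big(\frac d2+h\Big),$$
which gives (11). ∎

**Parity.** If $\phi$ is odd, all the kernels $\kappa_L$ and $\bar\Theta_L$ are odd. Otherwise $\phi$ is neither odd nor even, so $|f_1(-1)|<1$. Write $\kappa_\infty=\tilde\kappa\circ f_1$, where $\tilde\kappa$ is the limiting kernel started from variance $K_2$. It is analytic near $f_1(-1)$.

We have $|f_1^{(i)}(-t)|\le f_1^{(i)}(t)$ for $0\le t<1$. Thus $\kappa_\infty'$ is bounded near $-1$, and (16) gives $\kappa_\infty^{(m+1)}(-1+w)=O(w^{-1/2})$. These contributions are negligible in (8) and (10), respectively. So the even and odd parts of $\kappa_\infty$ each carry half of the singularity at $1$.

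**The case $m\ge2$.** Apply (4) with $j=m+1$ to each nonzero parity part of $\kappa_\infty$. By (10), $T(x)\sim\tau_*x^{-m}$, and the lemma applies.

**The case $m=1$.** Let $G$ be the part of $\kappa_\infty$, $\kappa_L$ or $\bar\Theta_L$ with the parity of $k$. By (8), Theorem 2 and the assumption $1/\log L=o(k^{-2H})$,
$$G(1)-G(1-w)=\Gamma(1-H)\,\tau_*\,w^H(1+o(1))+o(k^{-2H}).\tag{29}$$
The first error refers to $w\to0$, and the second is uniform in $w$. Hence, for every $a>0$,
$$\int_0^\infty e^{-ax}k^{2H}T(xk^2)\,dx=\frac{k^{2H}}a\big[G(1)-G(e^{-a/k^2})\big]\longrightarrow\Gamma(1-H)\,\tau_*\,a^{H-1}.$$
The limit is the Laplace transform of $\tau_*x^{-H}$. Pointwise convergence of Laplace transforms implies vague convergence of the underlying measures [14, XIII.1]. Since $T$ is monotone, $k^{2H}T(xk^2)\to\tau_*x^{-H}$ for every $x>0$.

For $1\le x\le k^2$, equation (29) also gives
$$(1-e^{-1})\,T(x)\le G(1)-G(e^{-1/x})\le Cx^{-H}.$$
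The lemma now applies to all three kernels. In both cases, adding the parity parts of $\kappa_\infty$ gives index $h$ and amplitude $\tau$.

**The function space.** Each allowed parity contains infinitely many $n$ with $a_n>0$, so every allowed eigenvalue is positive. With (11), $\mu_k(\kappa_\infty)\asymp(1+k)^{-d-2h}$ for these $k$. If $F_k$ is the degree-$k$ component of a function $F$, its squared kernel norm is $\sum_k\|F_k\|_2^2/\mu_k$. This is equivalent to the squared Sobolev norm of order $\frac d2+h$. ∎
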